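# Priorities by Example: Finite Specification of Lexicographic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic Markov Decision Processes (LMDPs) describe memoryless preferences in which one objective outweighs any amount of another. We ask which memoryless preferences can be specified completely by finitely many comparisons between lotteries, with no assumption of continuity or of finite dimension. An LMDP can be specified in this way exactly when no two adjacent priority levels are discounted by a common scalar, and we determine the exact number of comparisons required. LMDPs are not the only possibility: five comparisons on two events determine a preference with one priority level for each dyadic rational in $[0,1]$. We characterize all finitely specifiable preferences and prove a dichotomy: their priority levels are either finite in number or contain a copy of $\mathbb Q$. We also show that it is decidable whether a finite list of comparisons with rational probabilities determines a unique preference.

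## 1 Introduction

An axiomatic account of reward tells a designer what form an objective must take. The designer must still say which objective is meant, and a common way to do so is to give examples of preferred outcomes. For lexicographic objectives, such as the safety-first rewards of Shakerinava, Ravanbakhsh, and Oberman (2025), this looks hopeless. Any finite list of comparisons made by a lexicographic utility $(u_1,\dots,u_d)$ is also made by the scalar utility $u_1+tu_2+\dots+t^{d-1}u_d$ for small $t>0$. Examples seem able to say that safety is very important, but never that it comes first.

Memorylessness changes this, because the scalar imitation need not be memoryless. A finite list of examples can then imply an infinite priority, and can even leave just one preference standing. This paper determines which preferences can be singled out in this way.

### 1.1 Outline and Summary of Results

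Sections 2 and 3 cover related work and background. Section 4 settles the question for LMDPs and gives the exact number of comparisons needed (Theorem 1). Section 5 exhibits five comparisons that force a dense hierarchy of priorities (Theorem 2). Section 6 characterizes all finitely specifiable preferences (Theorem 3). Section 7 derives the finite-or-dense dichotomy (Theorem 4) and decidability (Theorem 5). Sections 8 and 9 discuss limitations and conclude. The theorems are proved in Appendix A.

## 2 Related Works

**Axiomatic Reward Theory.** Pitis (2019), Shakerinava and Ravanbakhsh (2022), and Bowling et al. (2023) derive scalar Markov rewards from axioms. The last of these also recovers the reward from the preference, assuming continuity. Shakerinava et al. (2025) drop continuity, following Hausner (1954), and arrive at the triangular reward multipliers studied here.

**Preferences from Finite Data.** Continuity has no finite empirical content in static expected utility under the usual independence axiom (see Adams et al., 1970; Mononen, 2025). Chambers et al. (2021) recover continuous preferences in the limit of growing data, and Hüyük et al. (2022) fit lexicographic rewards statistically. Closest to our question, Caradonna and Chambers (2024) characterize the consistency and the consequences of data under general invariance axioms. We instead classify the preferences that finite data determine entirely. Our count of comparisons is a teaching dimension in the sense of Goldman and Kearns (1995).

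**Isolated Orders.** A finitely specifiable preference is the analogue of an isolated order on a group (Sikora, 2004; Clay and Rolfsen, 2016). In that subject it is familiar that a few relations can force one element to be infinitesimal relative to another. Our self-similarity condition resembles the ping-pong description of isolated circular orders on free groups (Mann and Rivas, 2018; Malicet et al., 2019). Our extension lemma adapts the finite-diagram idea of Holland and McCleary (1979). Wang (2022) shows that invariant orders on integer Laurent polynomials are never isolated, which parallels the one-event case of Theorem 4. These works do not treat our setting, in which a free monoid acts on a real vector space.

## 3 Background

### 3.1 Memoryless Preferences

Let $\mathcal E$ be a set of $m<\infty$ events, $\mathcal E^*$ the set of finite sequences of events, and $\varepsilon$ the empty sequence. A *lottery* is a finitely supported distribution on $\mathcal E^*$. We write $ep$ for the lottery obtained by prepending $e$ to every sequence in $p$.

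A *preference* is a relation $\succsim$ on lotteries that satisfies the four axioms of Shakerinava et al. (2025, Theorem 3).

- **Completeness** and **Transitivity.** The relation is a total preorder.
- **Independence.** For $\alpha\in[0,1)$, we have $q\succsim q'$ if and only if $\alpha p+(1-\alpha)q\succsim\alpha p+(1-\alpha)q'$.
- **Memorylessness.** Each event $e$ either satisfies $ep\succsim eq\iff p\succsim q$ for all $p,q$, or is *terminal*, meaning that $ep\approx eq$ for all $p,q$.

We write $C$ for the set of nonterminal events and put $k=|C|$.

A *model* consists of a totally ordered real vector space $V$, rewards $r(e)\in V$, and linear maps $\Gamma(e):V\to V$, each of which is zero or strictly increasing. Its utility is given by
$$u(\varepsilon)=0,\qquad u(e\tau)=r(e)+\Gamma(e)u(\tau),$$
and is extended linearly. The model is *minimal* if the utilities span $V$. We abbreviate $\Gamma(e)v$ to $ev$.

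Let $Z$ be the span of all differences of lotteries. Let $Z_n$ be the subspace supported on sequences of length at most $n$. With $\hat e=e-\varepsilon$, the elements $w\hat e$ with $|w|<n$ form a basis of $Z_n$. On $Z$ we have $u(\hat e)=r(e)$ and $u(ez)=e\,u(z)$. The following is the standard linearization.

**Lemma 1.** *Every model defines a preference. Every preference has a minimal model, unique up to isomorphism.*

*Proof.* The first claim is immediate. For the second, Independence implies that whether $p\succsim q$ holds depends only on the ray through $p-q$. The rays for which it holds form a convex cone $P$ with $P\cup-P=Z$. A minimal model must be $V=Z/(P\cap-P)$. Memorylessness says precisely that each event induces a zero or strictly increasing map on this quotient. ∎

From now on, $V$ denotes the minimal model of the preference under discussion.

### 3.2 Priority Levels

Two nonzero vectors have the same *level* if each is bounded in absolute value by a multiple of the other. We write $[v]$ for the level of $v$, and $[v]<[w]$ if $n|v|<|w|$ for all $n$. The zero vector is regarded as lying below every level. Let $\Lambda(W)$ be the ordered set of levels of a subspace $W$, and let $\Lambda=\Lambda(V)$. Each $e\in C$ induces a strictly increasing map $\lambda\mapsto e\lambda$ of $\Lambda$.

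We use three elementary facts (see Hausner and Wendel, 1952).

- **(L1)** A finite sum of vectors with distinct levels has the level and sign of its highest term.
- **(L2)** If $w>0$ and $[v]\le[w]$, there is a unique real $c$ with $[v-cw]<[w]$. We denote it by $v/w$. It is linear in $v$, has the sign of $v$ when $[v]=[w]$, and is preserved by strictly increasing linear maps.
- **(L3)** A space of finite dimension $d$ has exactly $d$ levels. Choosing a positive vector at each level gives a basis that identifies the space with lexicographic $\mathbb R^d$.

When $\Lambda$ is finite, each nonzero $\Gamma(e)$ is therefore lower triangular with positive diagonal. These are the LMDPs of Shakerinava et al. (2025). Their Theorem 3 states that $d$ is always finite. Since $\mathcal E^*$ is infinite, this is in fact an additional hypothesis, and we do not assume it.

## 4 Finite Specification of Lexicographic MDPs

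**Definition 1.** A *comparison* is a statement $p\succ q$ or $p\approx q$. A *solution* of a set of comparisons is a preference that satisfies all of them. A preference is *finitely specifiable* if it is the only solution of some finite set.

Equivalently, a comparison is a statement $z\succ0$ or $z\approx0$ with $z\in Z$. Allowing statements $p\succsim q$ would gain nothing, since each can be replaced by whichever of $\succ$ and $\approx$ holds.

Total indifference is specified by the comparisons $e\approx\varepsilon$. We assume from now on that the preference to be specified is not this one.

**Example 1.** Take a rewarding event $a$ and a catastrophe $\dagger$, with
$$a\succ\varepsilon,\qquad \varepsilon\succ\dagger,\qquad \tfrac12aa+\tfrac12\varepsilon\approx a,\qquad a\dagger\approx\dagger,\qquad \dagger a\approx\dagger.$$
In any solution, $x=-u(\dagger)$ and $y=u(a)$ are positive, with $ay=y$ and $ax=x+y$. Hence $a^n(x-ny)=x>0$, so $x>ny$ for every $n$. These five statements imply that no number of rewards compensates for any risk of catastrophe.

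**Theorem 1 (Finite Specification of LMDPs).** *A preference with $d<\infty$ levels is finitely specifiable if and only if, for every $i<d$, some event $e$ satisfies*
$$\Gamma_{i,i}(e)\ne\Gamma_{i+1,i+1}(e)\quad\text{or}\quad\Gamma_{i+1,i}(e)\ne0.\tag{1}$$
*In that case, the least number of comparisons that specify it is exactly $m+kd$ if no event is terminal, and $m+kd+1$ otherwise.*

The proof is in Appendix A.1. The comparisons exclude every other preference, including those with more levels or different terminal events. Their number is linear in $d$, although each multiplier has $d(d+1)/2$ entries on or below the diagonal.

The theorem separates the two special cases studied by Shakerinava et al. (2025, Theorems 4 and 6).

**Corollary 1.** *An LMDP with at least two levels and a common discount $\Gamma(e)=\gamma I$ is never finitely specifiable. A two-level safety-first LMDP, whose nonterminal multipliers are $\left(\begin{smallmatrix}1&0\\ r_2(e)&\gamma(e)\end{smallmatrix}\right)$, is finitely specifiable if and only if some nonterminal event has $r_2(e)\ne0$ or $\gamma(e)\neq1$.*

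**Corollary 2.** *There is a consistent set of six comparisons that no finite addition turns into a specification.*

*Proof.* Take events $a,b$ and put $x=r(a)$, $y=r(b)$, and $v=ax-x$. Require
$$v>0,\qquad bx=x,\qquad ay=y,\qquad by=y+v,\qquad av=v,\qquad bv=v.$$
The lexicographic space with basis $x,y,v$ gives a solution.

In any solution these three vectors span $V$, and applying $a-1$ and $b-1$ shows that they are independent. Both maps are nilpotent and triangular, so they lower levels strictly. Every vector outside $\mathbb Rv$ is sent by one of them to a nonzero multiple of $v$, so $v$ has the lowest level. Both events act as the identity modulo $v$, so (1) fails for $i=1$. Thus no solution is finitely specifiable. ∎

## 5 Infinitely Many Priorities from Five Comparisons

One might expect finitely many examples to determine only finitely many priorities. This is false.

**Theorem 2 (A Dense Hierarchy).** *Let $\mathcal E=\{a,b\}$. The comparisons*
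$$a\succ\varepsilon,\qquad \tfrac12b+\tfrac12\varepsilon\succ a,$$
$$\tfrac12aa+\tfrac12\varepsilon\approx a,\qquad \tfrac12bb+\tfrac12\varepsilon\approx b,\qquad \tfrac12ab+\tfrac12b\approx\tfrac12ba+\tfrac12a$$
*have exactly one solution. Its minimal model has a basis $(v_t)$ indexed by the dyadic rationals in $[0,1]$, and is ordered by the nonzero coefficient of largest index. The rewards and multipliers are*
$$r(a)=v_0,\qquad r(b)=v_1,\qquad av_t=v_{t/2},\qquad bv_t=v_{(1+t)/2}.\tag{2}$$

The proof is in Appendix A.2. The comparisons involve only fair coins and sequences of length at most two. Yet between any two priorities of the resulting agent lies a third, and the priority of a reward is found by reading the preceding events as binary digits.

## 6 Finite Specification in General

A specification must accomplish two things. Behavior on short sequences must determine behavior on long ones, and infinite priorities must be distinguishable from large finite weights. We give a structural condition for each.

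A *gap* of a finite set $S\subseteq\Lambda$ is a nonempty interval $G=(\alpha,\beta)$ of $\Lambda$ whose endpoints are consecutive in $S\cup\{\pm\infty\}$. For $e\in C$, put $G^e=(e\alpha,e\beta)$, where $e(\pm\infty)=\pm\infty$. We always have $eG\subseteq G^e$.

**Definition 2.** A preference is *self-similar* if there are a finite-dimensional subspace $D\subseteq V$ and a finite set $X$ of positive vectors such that:

- **(S1)** The vectors $wx$, indexed by $(w,x)\in C^*\times X$, have pairwise distinct levels outside $\Lambda(D)$, and together with $D$ they span $V$.
- **(S2)** $eG=G^e$ for every gap $G$ of $\Lambda(D)$ and every $e\in C$.

Every LMDP is self-similar, with $D=V$ and $X=\emptyset$. In Theorem 2, take $D=\operatorname{span}(v_0,v_1)$ and $X=\{v_{1/2}\}$.

For an interval $I\subseteq\Lambda$, let $V_{\le I}$ consist of the vectors whose level is in or below $I$, and $V_{<I}$ of those whose level is below $I$. The quotient $V_I=V_{\le I}/V_{<I}$ is an ordered vector space.

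**Definition 3.** A *merger* is a partition of $\Lambda$ into intervals, called *bands* and not all singletons, with two properties.

- **(M1)** For $e\in C$, two levels share a band if and only if their images under $e$ do. We write $e*I$ for the band containing $eI$.
- **(M2)** There are an ordered field $K\supseteq\mathbb R$, strictly increasing $\mathbb R$-linear maps $\ell_I:V_I\to K$, and positive $\gamma(e,I)\in K$ such that, for all bands $I$, all $e\in C$, and all $v\in V_I$,
$$\ell_{e*I}(ev)=\gamma(e,I)\,\ell_I(v).\tag{3}$$

A merger rewrites each band as a single scalar objective with scalar discounts, with infinitesimal weights allowed. For example, if (1) fails at $i$, then coordinates $i$ and $i+1$ merge through $v\mapsto v_i+tv_{i+1}$ with $t$ a positive infinitesimal.

**Theorem 3 (Finite Specification Theorem).** *A preference is finitely specifiable if and only if it is self-similar and has no merger.*

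The proof is in Appendix A.4. It shows that each of the two conditions is equivalent to one of the two tasks above.

## 7 Properties of Finitely Specifiable Preferences

The finite hierarchies of Theorem 1 and the dense hierarchy of Theorem 2 leave a wide range of intermediate order types. None of these can be specified.

**Theorem 4 (Finite-or-Dense Dichotomy).** *The set of levels of a finitely specifiable preference either is finite or contains a subset ordered like $\mathbb Q$. If at most one event is nonterminal, it is finite.*

The proof is in Appendix A.5. In particular, no finite list of comparisons specifies an agent whose priorities form an infinite sequence: first, second, third, and so on. More generally, a finitely specifiable preference with well-ordered priorities is an LMDP. This gives a behavioral justification for finite dimension.

Finally, a designer can check whether a specification is complete.

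**Theorem 5 (Decidability).** *Let a finite set of comparisons involve only sequences of length at most $n$, where $n\ge2$, and put $N=n+\sum_{i=0}^{n-1}m^i$. If it has a solution and all its solutions agree on $Z_N$, then it has exactly one solution. When the probabilities are rational, it is decidable whether there are zero, one, or several solutions.*

The proof is in Appendix A.6.

## 8 Limitations and Future Work

Our specifications use exact indifferences, which are hard to elicit from people. For LMDPs this is unavoidable: the proof of Theorem 1 shows that at least $m+(k-1)d$ of them are needed. A theory of approximate specification would be a useful next step.

We also assume finitely many events and finitely supported lotteries. We have not determined the complexity of the problem in Theorem 5, or exactly which order types occur in the dense case of Theorem 4.

## 9 Conclusion

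Under memorylessness, strict priorities can be communicated by finitely many examples. For LMDPs this is possible exactly when the multipliers distinguish adjacent levels, and the least number of examples has a closed form. In general, the finitely specifiable preferences are the self-similar ones without mergers, and each is either an LMDP or contains a dense hierarchy of priorities.

## Appendix A: Proofs

We use two consequences of Tarski (1951). The first-order theory of the ordered field $\mathbb R$ is decidable. Also, a finite system of real polynomial equations and inequalities that is solvable in an ordered field containing $\mathbb R$ is solvable in $\mathbb R$.

### A.1 Proof of Theorem 1

(⇒) Suppose that (1) fails at $i$ for every event. Let $A$ be the matrix that adds $t>0$ times coordinate $i+1$ to coordinate $i$. The $2\times2$ block of each $\Gamma(e)$ on these coordinates is scalar, so $A\Gamma(e)A^{-1}$ is lower triangular with unchanged diagonal. Hence $Au$ defines a preference.

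For small $t$, this preference satisfies any given finite set of the original comparisons. It differs from the original, because $A$ reverses the sign of the vector with entries $1$ and $-2/t$ in positions $i$ and $i+1$ and zeros elsewhere.

(⇐) We choose a basis as in the minimization of weighted automata (Berstel and Reutenauer, 2011). Start with $B=\emptyset$. While some element of $\{\hat e:e\in\mathcal E\}\cup CB$ has utility outside $\operatorname{span}u(B)$, add one such element to $B$. The final span contains the rewards and is invariant, so $u(B)$ is a basis of $V$.

The set $\partial=(\{\hat e:e\in\mathcal E\}\cup CB)\setminus B$ has $\rho=m+kd-d$ elements. For $z\in\partial$, let $f_z$ be $z$ minus the element of $\operatorname{span}B$ with the same utility. Let $x_i\in\operatorname{span}B$ have the $i$th unit vector as its utility.

By (1), for each $i<d$ at most one real $c$ satisfies
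$$\Gamma_{i,i}(e)\,c+\Gamma_{i+1,i}(e)=\Gamma_{i+1,i+1}(e)\,c\qquad\text{for all }e\in C.\tag{4}$$
Choose $M_i>0$ larger than any such $c$. Take the comparisons
$$f_z\approx0\quad(z\in\partial),\qquad x_i-M_ix_{i+1}\succ0\quad(i<d),\qquad x_d\succ0,$$
and, if $k<m$, also $\sum_{e\notin C}ex_d\approx0$. All of them are true, and their number is the one claimed.

Let $u'$ be the utility of any solution. Define a linear map $\phi$ by $\phi(u(b))=u'(b)$ for $b\in B$. The comparisons $f_z\approx0$ say that $\phi$ preserves rewards and commutes with every $e\in C$.

The vectors $y_i=u'(x_i)$ are positive. For $e\in C$ we have $ey_d=\Gamma_{d,d}(e)y_d>0$, so $e$ remains nonterminal. The vectors $ey_d$ with $e\notin C$ are nonnegative and sum to zero, so those events remain terminal. It follows that $u'=\phi u$.

The levels $[y_i]$ are weakly decreasing. Suppose that $[y_i]=[y_{i+1}]$, with $i$ maximal, and put $c=y_i/y_{i+1}\ge M_i$. By (L2), $c=(ey_i)/(ey_{i+1})$ for every $e\in C$. Expanding this gives (4), a contradiction. So the levels decrease strictly, $\phi$ is strictly increasing by (L1), and the two preferences coincide.

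**Lower bound.** Fix any finite specification.

**1.** *It has at least $d$ strict comparisons.* Negating coordinate $i$ of $u$ gives another preference. That preference differs only on comparisons whose first nonzero utility coordinate is $i$, so one such comparison is needed for each $i$.

**2.** *It has at least $\rho$ indifferences.* Let them be $g_1\approx0,\dots,g_s\approx0$. Given $\theta\in\mathbb R^\partial$, set $\theta_b=0$ for $b\in B$. For $e\in C$, define a linear functional $\chi_e$ on $V$ by $\chi_e(u(b))=\theta_{eb}$. Order $V\times\mathbb R$ lexicographically and put
$$r'(e)=(r(e),\theta_{\hat e})\quad(e\in\mathcal E),\qquad e(v,t)=(ev,\ \chi_e(v)+t)\quad(e\in C).\tag{5}$$
Terminal events act as zero.

The utility of this model is $(u,h_\theta)$, where $h_\theta$ depends linearly on $\theta$. By induction along the construction of $B$, it vanishes on $B$, and therefore $h_\theta(f_z)=\theta_z$.

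The linear map $\Theta:\theta\mapsto(h_\theta(g_j))_{j\le s}$ must be injective. Indeed, a nonzero $\theta$ in its kernel would give a solution in which some $f_z\not\approx0$. Hence $s\ge\rho$.

**3.** *If $k<m$, then $s>\rho$.* Suppose that $s=\rho$, so that $\Theta$ is invertible. Let $T=\mathbb R^{\mathbb N}$, ordered lexicographically, and use (5) on $V\times T$ with $\theta\in T^\partial$. Let $\sigma:V\times T\to T$ be concatenation. Let each $e\notin C$ now act by the strictly increasing map $y\mapsto(0,\sigma y)$. The first component of the new utility $u'$ is still $u$, so all the strict comparisons hold.

Split each $g_j$ as
$$g_j=g_j^0+\sum_{w\in C^*,\,e\notin C}we\,g_{j,w,e},$$
where $g_j^0$ is a combination of basis elements whose prefixes lie in $C^*$. Put $g_j'=\sum_{w,e}g_{j,w,e}$. Events in $C$ act as the identity on $0\times T$, so
$$u'(g_j)=\big(0,\ (\Theta\theta)_j+\sigma u'(g_j')\big).$$

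By induction on length, the $n$th $T$-coordinate of any $u'(z)$ depends only on the first $n$ coordinates of $\theta$. Since $\sigma$ shifts by $d\ge1$ places, the $n$th coordinate of $\sigma u'(g_j')$ depends only on the first $n-1$. As $\Theta$ is invertible, we can choose $\theta$ one coordinate at a time so that every $u'(g_j)$ vanishes. This gives a solution with no terminal event, a contradiction.

Adding the counts gives $\rho+d=m+kd$, with one more when $k<m$. ∎

### A.2 Proof of Theorem 2

In any model put $y=r(a)$ and $x=r(b)$. The five comparisons say
$$y>0,\qquad x>2y,\qquad ay=y,\qquad bx=x,\qquad ax=by.$$
The model (2) satisfies them.

Now take any solution. Both events are nonterminal, and $2ax=2by<bx=x$. Hence $y=a^ny<a^nx\le2^{-n}x$ for all $n$, so $[y]<[x]$.

The three equalities allow us to define vectors $v_t$ recursively so that (2) holds, starting from $v_0=y$, $v_1=x$, and $v_{1/2}=ax=by$. These vectors are positive. Their span is invariant and contains the rewards, so it is $V$.

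If $t<t'$ are consecutive multiples of $2^{-n}$, then $(v_t,v_{t'})=(wy,wx)$ for a word $w$ of length $n$. Thus $[v_t]<[v_{t'}]$, and $t\mapsto[v_t]$ is strictly increasing. By (L1), the $v_t$ are independent and the order is the stated one. ∎

### A.3 Extending Preferences from Short Sequences

An *$n$-fragment* is a linear map $u$ from $Z_n$ onto an ordered vector space $W$ such that each event $e$ is of one of two kinds:

- $u(ez)=0$ for all $z\in Z_{n-1}$; or
- $u(ez)$ has the sign of $u(z)$ for all $z\in Z_{n-1}$.

An event of the second kind induces a strictly increasing map from $D=u(Z_{n-1})$ to $W$.

**Lemma 2.** *Every $n$-fragment extends to the utility of a model. More precisely, identify $\Lambda(W)$ with a subset of $\mathbb Q$. Each event $e$ of the second kind can be made to act on levels by any strictly increasing $\pi_e:\mathbb Q\to\mathbb Q$ that extends its action on $\Lambda(D)$.*

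*Proof.* Let $U$ have basis $(\delta_q)_{q\in\mathbb Q}$, ordered by the nonzero coefficient of largest index. By (L3), identify $W$ with the span of the $\delta_q$ for $q\in\Lambda(W)$. Then
$$U=D\oplus\operatorname{span}\{\delta_q:q\notin\Lambda(D)\}.$$
On the second summand put $e\delta_q=\delta_{\pi_e(q)}$. On each summand, $e$ preserves signs and acts on levels by $\pi_e$. The summands share no level, so by (L1) the same holds on $U$. Let the other events act as zero, and take $r(e)=u(\hat e)$. ∎

Now fix a preference. Put $W_j=u(Z_j)$, $S_j=\Lambda(W_j)$, and $L_j=S_j\setminus S_{j-1}$. Let $\mathcal G_j$ be the set of gaps of $S_{j-1}$ that meet $L_j$. Consider the condition

> **$(A_j)$** The intervals $G^e$, indexed by $(G,e)\in\mathcal G_j\times C$, are pairwise disjoint and do not meet $S_j$.

The endpoints of these intervals lie in $S_j\cup\{\pm\infty\}$. Thus $(A_j)$ says that they are distinct gaps of $S_j$.

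**Lemma 3.** *Let $j\ge2$. Condition $(A_j)$ holds if and only if every preference that agrees with $\succsim$ on $Z_j$ also agrees with it on $Z_{j+1}$. In that case, $(e,\lambda)\mapsto e\lambda$ is a bijection $C\times L_j\to L_{j+1}$, and $\mathcal G_{j+1}=\{G^e:G\in\mathcal G_j,\ e\in C\}$.*

*Proof.* Choose a positive $x_\lambda\in W_j$ at each level $\lambda\in L_j$. Then $W_{j+1}$ is spanned by $W_j$ and the vectors $ex_\lambda$ with $e\in C$. A preference that agrees on $Z_j$ has the same ordered space $W_j$ and the same maps $W_{j-1}\to W_j$. It also has the same set $C$, because $j\ge2$ and some reward is nonzero.

(⇒) In any such preference, if $\lambda\in G=(\alpha,\beta)$, then $ex_\lambda$ is positive and its level lies between $e\alpha$ and $e\beta$. For fixed $(G,e)$, these levels are ordered as the $\lambda$ are. By $(A_j)$, this places all of them strictly relative to one another and to $S_j$. By (L1), the preference on $Z_{j+1}$ is determined. The last two assertions follow as well.

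(⇐) Suppose that $s\in G^e\cap S_j$, and take $\lambda\in G\cap L_j$. In Lemma 2 we may put $\pi_e(\lambda)$ on either side of $s$. This gives two extensions that disagree on $Z_{j+1}$.

If $(A_j)$ fails in any other way, then two intervals $G^e$ and $H^f$ have the same endpoints, with $e\ne f$. For $\lambda\in G\cap L_j$ and $\mu\in H\cap L_j$, we may then put $\pi_e(\lambda)$ and $\pi_f(\mu)$ in either order. ∎

Given $n\ge2$, call an index $N\ge n$ *settled* if every member of $\mathcal G_N$ is contained in a member of some $\mathcal G_i$ with $n\le i<N$.

**Lemma 4.** *Suppose that $(A_j)$ holds for $n\le j<N$.*

1. *If $n\le i<N$, $G\in\mathcal G_i$, and $e\in C$, then $G^e\cap S_N=e(G\cap S_{N-1})$.*
2. *If $N$ is settled, then $(A_j)$ holds for all $j\ge n$.*

*Proof.* Nonterminal events map $S_{n-1}$ into $S_n$. Together with the bijections of Lemma 3, this gives
$$\kappa,\mu\in S_{N-1},\quad\kappa\notin S_{n-1},\quad e\kappa=f\mu\quad\Longrightarrow\quad e=f.\tag{6}$$

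**1.** We show that $G^e\cap S_j=e(G\cap S_{j-1})$ by induction on $j$ from $i$ to $N$. At $j=i$ both sides are empty. For the step from $j$ to $j+1$, suppose that $f\lambda\in G^e$, where $\lambda\in L_j$ lies in $H\in\mathcal G_j$. It suffices to show $f=e$, since then $\lambda\in G$.

If $j=i$, this follows from $(A_i)$. If $j>i$, then $G^e$ contains a point of $S_j$ and meets the gap $H^f$ of $S_j$. So an endpoint $f\mu$ of $H^f$ lies in $G^e\cap S_j=e(G\cap S_{j-1})$, and (6) gives $f=e$.

**2.** Let $H\in\mathcal G_N$ lie in $G\in\mathcal G_i$, where $n\le i<N$. By part 1, a point of $H^e\cap S_N$ would be $e\kappa$ with $\kappa\in H\cap S_{N-1}$, which is impossible. So $H^e$ is a gap of $S_N$.

Since $G$ meets $S_{N-1}$, some endpoint of $H$ lies in $G$, and hence outside $S_{n-1}$. By (6), $H^e$ cannot coincide with a gap belonging to another event. This proves $(A_N)$. Moreover $H^e\subseteq G^e\in\mathcal G_{i+1}$, so $N+1$ is settled. The claim follows by induction. ∎

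### A.4 Proof of Theorem 3

A preference is finitely specifiable exactly when it has both of the following properties:

- its restriction to some $Z_n$ determines it;
- its restriction to each $Z_n$ is implied by finitely many of its comparisons.

The theorem therefore follows from the next two lemmas.

**Lemma 5.** *A preference is determined by its restriction to some $Z_n$ if and only if it is self-similar.*

*Proof.* (⇒) We may take $n\ge2$. By Lemma 3, $(A_j)$ holds for all $j\ge n$. Let $D=W_{n-1}$, and let $X\subseteq W_n$ consist of one positive vector at each level of $L_n$. By Lemma 3, the levels of the vectors $wx$ with $|w|=i$ enumerate $L_{n+i}$ without repetition. Together with (L3), this gives (S1).

A gap $G$ of $S_{n-1}$ belongs to $\mathcal G_i$, where $i$ is the first index for which $S_i$ meets $G$. Letting $N\to\infty$ in Lemma 4(1) gives (S2).

(⇐) Put $S=\Lambda(D)$. Choose a positive vector of $D$ at each level of $S$. Together with the vectors $wx$, these form a basis $(b_\lambda)_{\lambda\in\Lambda}$ of $V$. Assign depth $0$ to the levels in $S$, and depth $|w|+1$ to $[wx]$.

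Let $U_N$ be the span of the basis vectors of depth at most $N$. Choose $N\ge1$ so that $U_N$ contains every $r(e)$ and every $eD$. Then choose $n\ge2$ with $U_N\subseteq W_{n-1}$.

Let another preference, with utility $u'$, agree with ours on $Z_n$. It has the same set $C$. The map $\psi:u(z)\mapsto u'(z)$ is strictly increasing on $W_n$ and commutes with events on $W_{n-1}$. Define a linear map $\phi$ on $V$ by $\phi=\psi$ on $D$ and $\phi(wx)=w\psi(x)$. Then $\phi=\psi$ on $U_N$. Hence $\phi$ preserves rewards and commutes with events, so $u'=\phi u$.

Each $\phi(b_\lambda)$ is positive; call its level $\lambda'$. By (L1), it remains to show that $\lambda<\mu$ implies $\lambda'<\mu'$. This holds when both depths are at most $N$.

We also have $(e\lambda)'=e\lambda'$ for $e\in C$. For $\lambda\notin S$, this is because $eb_\lambda=b_{e\lambda}$. For $\lambda\in S$, it is because $eb_\lambda$ and $b_{e\lambda}$ are vectors of $U_N$ with the same level.

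Now induct on the sum of the two depths. Suppose that $\lambda$ has depth greater than $N$; the case of $\mu$ is symmetric. Write $\lambda=e\kappa$, where $\kappa$ lies in a gap $(\alpha,\beta)$ of $S$.

- If $\mu<e\beta$, then (S2) gives $\mu=e\nu$ with $\kappa<\nu<\beta$. By induction $\kappa'<\nu'$, so $\lambda'<\mu'$.
- If $e\beta\le\mu$, then $\beta\in S$ and $e\beta$ has depth at most $N$. Induction applies to the pair $(\kappa,\beta)$, and to $(e\beta,\mu)$ if these differ. It gives $\lambda'=e\kappa'<e\beta'=(e\beta)'\le\mu'$. ∎

**Lemma 6.** *The restriction of a preference to each $Z_n$ is implied by finitely many of its comparisons if and only if it has no merger.*

*Proof.* (⇒) Suppose that there is a merger. Choose positive vectors $y,y'$ whose levels $[y]<[y']$ share a band, and choose $n_0$ with $y,y'\in W_{n_0}$. Let $F$ be a finite set of true comparisons, contained in $Z_n$ with $n\ge\max(n_0,2)$. We construct a solution of $F$ that differs from $\succsim$ on $Z_{n_0}$.

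Take as unknowns:

- for each band $I$ meeting $S_n$, a linear functional $\ell_I$ on $W_n\cap V_{\le I}$ that vanishes on $W_n\cap V_{<I}$;
- for each $e\in C$ and each band $I$ meeting $S_{n-1}$, a positive number $\gamma(e,I)$.

Require (3) on $W_{n-1}\cap V_{\le I}$ for the bands $I$ meeting $S_{n-1}$. Also require $\ell_I(v)>0$, where $I$ is the band of $[v]$, whenever $v$ is $y$, $y'$, or the utility difference of a strict comparison in $F$. In coordinates this is a finite real polynomial system. The merger solves it in $K$, so it has a real solution.

Using that solution, reorder $W_n$. A vector $v$ with level in $I$ receives the sign of $\ell_I(v)$, or keeps its old sign if $\ell_I(v)=0$. On each band this is a lexicographic vector-space order, and the bands keep their original priority. So it is a vector-space order on $W_n$.

By (3), nonterminal events preserve the new signs on $W_{n-1}$. We therefore have an $n$-fragment that satisfies $F$, and Lemma 2 extends it to a solution. In that solution $My>y'$ for large $M$, which is false in the original order.

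(⇐) Suppose that the property fails for some $n$. For each finite set $F$ of true comparisons, choose a solution that differs from $\succsim$ on $Z_n$, and call its utility $u^F$. Choose an ultrafilter on the collection of these sets such that each true comparison belongs to almost every $F$. Let $K$ be the corresponding ultrapower of $\mathbb R$, an ordered field containing $\mathbb R$.

Fix a linear right inverse $\iota:V\to Z$ of $u$, and put $v^F=u^F(\iota v)$. For each fixed $v$ and $e$, almost every $F$ has the following properties: $v^F$ has the sign of $v$, $(ev)^F=ev^F$, and the set of nonterminal events is $C$.

Write $v\preceq w$ if $[v^F]\le[w^F]$ for almost every $F$. This is a total preorder on nonzero vectors. It is implied by $[v]\le[w]$, since that relation is witnessed by one inequality $|v|\le M|w|$. Its classes therefore partition $\Lambda$ into intervals. They satisfy (M1), because nonterminal events act strictly increasingly on levels in almost every solution.

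Choose a positive vector $v_I$ with level in each band $I$. For $v\in V_{\le I}$, put
$$\ell_I(v)=\big(v^F/v_I^F\big)_F\in K.$$
By (L2), this induces a strictly increasing linear map on $V_I$, and (3) holds with $\gamma(e,I)=\ell_{e*I}(ev_I)$.

Suppose that every band were a singleton. Choose a basis of $Z_n$ consisting of a basis of $Z_n\cap\ker u$ together with elements whose utilities are positive and have distinct levels. For almost every $F$, the former have zero utility under $u^F$, and the latter have positive utilities with levels in the same strict order. By (L1), that solution agrees with $\succsim$ on $Z_n$, a contradiction. So the partition is a merger. ∎

### A.5 Proof of Theorem 4

Suppose that the preference is finitely specifiable and $\Lambda$ is infinite. By Theorem 3 it is self-similar, necessarily with $X\ne\emptyset$ and $k\ge1$. Let $S=\Lambda(D)$, and let $(b_\lambda)$ be the basis from Lemma 5.

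**1. If $k\ge2$, then $\Lambda$ contains a copy of $\mathbb Q$.** By (S1) and (S2), each $e\in C$ maps each gap of $S$ isomorphically onto an interval inside a gap. The same is then true of every word in $C^*$. In particular, $C^*$ acts on the finite set of gaps.

Choose a gap $G$ in a terminal strongly connected component of this action, and choose distinct $a,b\in C$. There are words $p$ ending in $a$ and $q$ ending in $b$ that map $G$ into itself. The words $pq$ and $qp$ have equal length and different last letters. Concatenating them in pairs yields three distinct words of equal length that map $G$ into itself.

By (S1), the three images are disjoint intervals. Name the words so that $w_1G<w_2G<w_3G$, and choose $\lambda\in w_2G$. For all $w,w',w''\in\{w_1,w_3\}^*$,
$$ww_1w'\lambda<w\lambda<ww_3w''\lambda.$$
The levels $w\lambda$ are thus ordered like the nodes of the complete infinite binary tree from left to right. This order is countable, dense, and without endpoints, so it is isomorphic to $\mathbb Q$.

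**2. The case $k=1$ is impossible.** Let $C=\{a\}$. We construct a merger, contradicting Theorem 3.

Choose $\lambda\notin S$, so that $a\lambda\ne\lambda$ by (S1). Let $T_i$ be the interval from $a^i\lambda$, included, to $a^{i+1}\lambda$, excluded. These intervals are disjoint, and $aT_i\subseteq T_{i+1}$. By (S1), $\Lambda$ is a union of finitely many forward orbits of $a$. Each orbit meets each $T_i$ at most once, so the sizes $|T_i|$ are bounded and nondecreasing.

After replacing $\lambda$ by a later iterate, all the $T_i$ have the same size $s$ and avoid $S$. List $T=\bigcup_iT_i$ as $\mu_0,\mu_1,\dots$, moving away from $\mu_0=\lambda$. Then $ab_{\mu_j}=b_{\mu_{j+s}}$.

Let $I=\{\mu:a^i\mu\in T\text{ for some }i\}$. This is an increasing union of intervals, hence an interval, and $\mu\in I$ if and only if $a\mu\in I$. The partition into $I$ and singletons therefore satisfies (M1). On singleton bands (M2) is automatic, since their quotients are one-dimensional. It remains to define $\ell_I$.

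Every orbit in $I$ eventually stays in $T$, so $I\setminus T$ is finite. The span $Y$ of the $b_{\mu_j}$ in $V_I$ is thus invariant and has finite codimension. By the Cayley–Hamilton theorem, $P(a)V_I\subseteq Y$ for some nonzero polynomial $P$.

Order $K=\mathbb R(t)$ so that $t$ is positive and infinitesimal if $a\lambda<\lambda$, and positive and infinite otherwise. The linear map $\ell:Y\to K$ with $\ell(b_{\mu_j})=t^j$ is strictly increasing and satisfies $\ell(av)=t^s\ell(v)$. Put
$$\ell_I(v)=\frac{\ell(P(a)v)}{P(t^s)}.$$

The event $a$ moves every level of $I$ strictly in the same direction, because it does so on $T$. By (L1), the sign of $P(a)v$ is the sign of $v$ times the sign of $P(t^s)$. Hence $\ell_I$ is strictly increasing. It also satisfies $\ell_I(av)=t^s\ell_I(v)$, which completes the merger. ∎

### A.6 Proof of Theorem 5

Take a solution. If it is total indifference, then every solution has zero rewards and we are done. Otherwise, every preference that agrees with it on $Z_n$ is a solution, so Lemma 3 gives $(A_j)$ for $n\le j<N$.

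Suppose that $j\in\{n,\dots,N\}$ is not settled, as witnessed by $H\in\mathcal G_j$. Let $G$ be the gap of $S_{n-1}$ containing $H$, and let $i$ be the first index for which $S_i$ meets $G$. Then $G\in\mathcal G_i$ and $n\le i\le j$, so $i=j$. Thus each unsettled index is the first time at which some gap of $S_{n-1}$ is met.

There are at most $\dim Z_{n-1}+1=N-n$ such gaps, but there are $N-n+1$ indices. Hence some index is settled. By Lemma 4(2), $(A_j)$ holds for all $j\ge n$, and Lemma 3 shows that the solution is unique.

For decidability, Lemma 2 shows that the restrictions of preferences to $Z_N$ are exactly the sign functions of $N$-fragments. By (L3), each of these is the lexicographic sign of $Az$ for a real square matrix $A$ of size $\dim Z_N$. Being a fragment, satisfying the comparisons, and defining the same sign function are all first-order conditions on such matrices, with rational coefficients. Tarski's procedure decides whether there are zero, one, or several such sign functions. By the first part, these cases correspond to zero, one, or several solutions. ∎
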